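# A Waiting Time for the Approximate Controllability of Linear Stochastic Heat Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize approximate controllability in $r$-th mean, $1<r<\infty$, for two coupled heat equations on $\mathbb R^N$, with or without a harmonic potential, driven by a scalar Brownian motion. The coupling is given by a bounded function $p$ in the drift and a bounded function $q$ in the noise. One control acts on the drift of the second equation, in an open set outside which $p$ and $q$ vanish. We first show that the dual equation can have nonzero unobservable solutions only if $p$ is the product of $q$ and an affine function. We then prove that, when this function is not constant, approximate controllability holds exactly from a positive time on. This time is explicit and depends on $r$. Thus the Hautus conditions of Goreac (2009) cannot be completed into a horizon-independent test for controllability at a given time, even for a self-adjoint generator with compact resolvent and a bounded noise operator.

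## 1 Preliminaries

Consider a controlled linear equation in a separable real Hilbert space $H$,
$$
dX_t=(AX_t+Bu_t)\,dt+CX_t\,dW_t,\qquad X_0=\xi\in H. \tag{1}
$$
It is approximately controllable at time $T$ if, from every initial state, the reachable states are dense in $L^2(\Omega,\mathcal F_T;H)$. We ask whether this property can be read off the operators $A,B,C$ without knowing $T$.

For deterministic parabolic systems it can. If $A$ generates an analytic semigroup, approximate controllability does not depend on $T$. If $A$ is also self-adjoint with compact resolvent, it is decided by the eigenvector test of Fattorini [4]. Minimal times do occur for coupled heat equations (Ammar Khodja, Benabdallah, González-Burgos, de Teresa [1]), but they concern exact null controllability.

The answer is also positive for stochastic systems in finite dimensions. By Buckdahn, Quincampoix and Tessitore [2], (1) is approximately controllable if and only if $\operatorname{Ker}B^*$ contains no nonzero subspace $\mathcal V$ with $A^*\mathcal V\subset\mathcal V+C^*\mathcal V$. Lü and Wang [10] have recently given horizon-independent criteria for several noises and controlled diffusion terms.

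In infinite dimensions, Goreac [5] proved the duality with an observability property of a backward equation. Under stability and dissipativity assumptions he deduced necessary conditions of Hautus type,
$$
|B^*y|+|(A^*+\lambda C^*-\alpha I)y|>0\quad\text{for } y\neq0, \tag{2}
$$
for suitable real $\lambda,\alpha$. He also suggested that the method of [2] extends to generators of groups.

For a scalar heat equation on the torus with an analytic noise coefficient, one localized drift control gives null and approximate controllability in any time (Lü, Wang [9]). For smooth coefficients, null controllability can fail at every time (Huang, Liu [6]). The closest work on systems is that of X. Liu [8], who treated space-independent couplings and showed that changing the coupling in the noise can destroy controllability. Elgrou, Gregorio and Rhandi [3] allow space-dependent couplings and use additional controls in the noise. To our knowledge, a positive and finite minimal time for approximate controllability has not been found before for an autonomous parabolic equation of the form (1).

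In this paper we exhibit such a time and compute it. Let $L=\Delta-\kappa^2|x|^2$ on $\mathbb R^N$, with $\kappa\ge0$, and consider
$$
\begin{cases}
dX^1_t=(LX^1_t+pX^2_t)\,dt+qX^2_t\,dW_t,\\
dX^2_t=(LX^2_t+pX^1_t+1_{\mathcal O}u_t)\,dt,
\end{cases}\tag{3}
$$
where the bounded functions $p,q$ vanish outside the open set $\mathcal O$ and are not both zero. There are three cases.

* If $p$ is not the product of $q$ and an affine function, (3) is approximately controllable at every time.
* If $p$ is a constant multiple of $q$, it is approximately controllable at no time.
* If $p=-fq$ with $f$ affine and $\sigma=|\nabla f|>0$, it is approximately controllable at time $T$ if and only if $T\ge T_2$, for an explicit $T_2\in(0,\infty)$. For $\kappa=0$,
$$
T_2=\frac{\theta_0}{\sqrt2\,\sigma},\qquad \theta_0=0.9375\ldots\ \text{the first positive root of }\ \tan\theta\,\tanh\theta=1 .
$$

If the error is measured in $L^r(\Omega;H)$, $1<r<\infty$, the same holds with a threshold $T_r$ that increases strictly with $r$.

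In the third case (2) holds for all complex $\lambda,\alpha$. More generally, these systems satisfy every condition that follows from approximate controllability at some horizon, so no such condition is sufficient for approximate controllability at all horizons. Likewise, no condition that does not involve $T$ characterizes approximate controllability at a given time $T$.

Section 2 fixes the notation. Section 3 reduces the problem to a constrained backward heat equation and shows that the constraint forces $p/q$ to be affine. Section 4 computes the waiting time. It ends with two examples with nonlocal couplings, one on a bounded interval and one in which $A,B,C$ are all bounded.

## 2 Introduction

Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $(\mathcal F_t)$. We fix $N\ge1$, $\kappa\ge0$, $r\in(1,\infty)$, and put $s=r/(r-1)$. We write
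$$
H_0=L^2(\mathbb R^N),\qquad H=H_0\times H_0,\qquad V(x)=\kappa^2\textstyle\sum_j x_j^2,\qquad L=\Delta-V,
$$
where $L$ is the usual self-adjoint realization in $H_0$. The letter $k$ denotes positive constants that may change from line to line. Except in the two final examples, we assume

**(H)** *$\mathcal O\subset\mathbb R^N$ is open. The real functions $p,q\in L^\infty(\mathbb R^N)$ vanish a.e. outside $\mathcal O$ and are not both zero.*

System (3) has the form (1) with
$$
A=\begin{pmatrix}L&p\\p&L\end{pmatrix},\qquad B=\begin{pmatrix}0\\1_{\mathcal O}\end{pmatrix},\qquad C=\begin{pmatrix}0&q\\0&0\end{pmatrix}.
$$
Here $B,C$ are bounded and $A$ is self-adjoint, with compact resolvent if $\kappa>0$. Replacing $A$ by $A-kI$ only multiplies the state and the control by $e^{-kt}$. For large $k$, assumptions (A1)–(A3) of [5] then hold.

A control is admissible if it is a progressively measurable $L^2(\mathcal O)$-valued process with $\mathbb E(\int_0^T|u_t|^2dt)^{r/2}<\infty$. For such $u$ and $\xi=(\xi^1,\xi^2)\in H$, (3) has a unique adapted mild solution $X^{\xi,u}\in L^r(\Omega;C([0,T];H))$. We call (3) *approximately controllable in $L^r$ at time $T$* if, for every $\xi$, the variables $X_T^{\xi,u}$ are dense in $L^r(\Omega,\mathcal F_T;H)$.

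For $\gamma\in\mathbb R$ put
$$
\operatorname{ch}_\gamma(t)=\cosh(\sqrt\gamma\,t),\qquad \operatorname{sh}_\gamma(t)=\frac{\sinh(\sqrt\gamma\,t)}{\sqrt\gamma},\qquad \operatorname{sh}_0(t)=t .
$$
These functions are real, $\operatorname{sh}_\gamma'=\operatorname{ch}_\gamma$ and $\operatorname{ch}_\gamma'=\gamma\operatorname{sh}_\gamma$. As long as both are positive, Mehler's kernel
$$
K_\gamma(t,x,x')=\frac1{\sqrt{4\pi\operatorname{sh}_\gamma(t)}}\exp\Big(-\frac{\operatorname{ch}_\gamma(t)(x^2+x'^2)-2xx'}{4\operatorname{sh}_\gamma(t)}\Big) \tag{4}
$$
has Gaussian decay in $x'$ and solves $\partial_tK_\gamma=\partial_{x'}^2K_\gamma-\frac\gamma4x'^2K_\gamma$. It is an approximate identity as $t\searrow0$.

The kernel of $e^{tL}$ is $K(t,x,x')=\prod_jK_{4\kappa^2}(t,x_j,x_j')$. We use two consequences of this formula.

**(F1)** The map $(t,\zeta)\mapsto K(t,\zeta,\cdot)\in L^2(\mathbb R^N;\mathbb C)$ is smooth on $(0,\infty)\times\mathbb C^N$ and holomorphic in $\zeta$. Locally uniformly in $t$, its norm is at most $ke^{k|\zeta|^2}$, and the map and each of its $\zeta$-derivatives are bounded for $\zeta\in\mathbb R^N$.

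**(F2)** If $t>0$ and $e^{tL}g$ vanishes on a set of positive measure, then $g=0$. Indeed, $e^{tL}g$ is entire and $e^{tL}$ is injective.

## 3 The dual equation

Let $\eta\in L^s(\Omega,\mathcal F_T;H_0)$. By martingale representation,
$$
M_t:=\mathbb E[\eta\mid\mathcal F_t]=\mathbb E\eta+\int_0^tG_\tau\,dW_\tau,\qquad \mathbb E\Big(\int_0^T|G_t|^2dt\Big)^{s/2}<\infty,
$$
with $G$ predictable. The pair
$$
y_t=e^{(T-t)L}M_t,\qquad z_t=e^{(T-t)L}G_t
$$
is the mild solution of $dy_t=-Ly_t\,dt+z_t\,dW_t$, $y_T=\eta$. Note that $y_0$ is deterministic.

For $t<T$, the functions $y_t,z_t$ are entire. The product rule, applied to $\int K(T-t,\zeta,x)M_t(x)\,dx$, gives
$$
dy_t(\zeta)=(-\Delta y_t+Vy_t)(\zeta)\,dt+z_t(\zeta)\,dW_t,\qquad t<T,\ \zeta\in\mathbb C^N, \tag{5}
$$
where $\Delta=\sum_j\partial^2/\partial\zeta_j^2$. By the same rule, (5) may be differentiated in $\zeta$. One may also replace $\zeta$ by an adapted process with $C^1$ paths, adding the usual chain rule term.

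We introduce the space
$$
\mathcal N_T^s(p,q)=\{\eta\in L^s(\Omega,\mathcal F_T;H_0):\ py_t+qz_t=0\quad dt\,d\mathbb P\text{-a.e.}\}.
$$

**Proposition 1.** *System (3) is approximately controllable in $L^r$ at time $T$ if and only if $\mathcal N^s_T(p,q)=\{0\}$. For $\eta\in\mathcal N_T^s(p,q)$, every initial state $\xi$ and every admissible control,*
$$
\mathbb E\langle X_T^1,\eta\rangle=\langle\xi^1,y_0\rangle. \tag{6}
$$

*Proof.* Pair the mild formula for $X^1_T$ with any $\eta\in L^s(\Omega,\mathcal F_T;H_0)$. The product of an $L^r$ martingale and an $L^s$ martingale, minus their bracket, is a martingale. Hence
$$
\mathbb E\langle X_T^1,\eta\rangle=\langle\xi^1,y_0\rangle+\mathbb E\int_0^T\langle X_t^2,py_t+qz_t\rangle\,dt. \tag{7}
$$
This gives (6) and the necessity.

Conversely, let $(\eta,\eta^2)\in L^s(\Omega,\mathcal F_T;H)$ annihilate all the $X_T^{0,u}$. Take a bounded progressively measurable $L^2(\mathcal O)$-valued process $v$. Put $X_t^2=\int_0^te^{(t-\tau)L}1_{\mathcal O}v_\tau\, d\tau$ and define $X^1$ by the first equation. By (H), this is the trajectory of the admissible control $u=v-pX^1$.

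In particular we can obtain $X_t^2=1_F\,\chi(t)\varphi$, for any $F\in\mathcal F_{t_0}$, $\chi\in C_c^\infty(t_0,T)$ and $\varphi\in C_c^\infty(\mathcal O)$. Then $X_T^2=0$, and (7) shows that the predictable process $\langle\varphi,py_t+qz_t\rangle$ has zero integral over all predictable rectangles. Thus $py+qz=0$ on $\mathcal O$, and by (H) everywhere. So $\eta\in\mathcal N_T^s(p,q)$.

Returning to a general $v$, we find that $e^{(T-t)L}\mathbb E[\eta^2\mid\mathcal F_t]$ vanishes on $\mathcal O$, $dt\,d\mathbb P$-a.e. By (F2), $\eta^2=0$. The Hahn–Banach theorem concludes the proof. ∎

The main result of this section is the following.

**Theorem 1.** *Assume (H). If $\mathcal N_T^s(p,q)\neq\{0\}$ for some $T>0$ and $s\in(1,\infty)$, then $q\ne0$ and $p=-fq$ a.e. for a real affine function $f$.*

*Remark 1.* No regularity of $p$ or $q$ is assumed. The proof shows that $-p/q$ extends to an entire function and then bounds its growth. The use of the concavity of the logarithm in Step 3 is borrowed from the classical proof of Nevanlinna's lemma on the logarithmic derivative.

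We need a lemma, whose proof follows that of the theorem.

**Lemma 1.** *(i) If $\eta\in\mathcal N_T^s(p,q)$ and $y_0=0$, then $\eta=0$.*

*(ii) If $\mathcal N_T^s(p,q)\ne\{0\}$, then $\mathcal N_T^2(\varepsilon p,q)\neq\{0\}$ for some $\varepsilon>0$.*

*Proof (of Theorem 1).* By Lemma 1 we may assume that $s=2$ and choose $\eta\in\mathcal N_T^2(p,q)$ and $\zeta_0$ with $y_0(\zeta_0)\neq0$. Put
$$
m(t,\zeta)=\mathbb E|y_t(\zeta)|^2 .
$$
By (F1) and continuity, there are $\tau\in(0,T)$ and $m_0>0$ such that
$$
m(t,\zeta)\le ke^{k|\zeta|^2},\qquad m(t,\zeta_0)\ge m_0,\qquad 0\le t\le\tau. \tag{8}
$$
We regard $\mathbf y(\zeta)=y_\cdot(\zeta)$ and $\mathbf z(\zeta)=z_\cdot(\zeta)$ as entire functions with values in $L^2(\Omega\times(0,\tau);\mathbb C)$.

**Step 1.** *There is an entire function $f$ with $\mathbf z=f\mathbf y$ on $\mathbb C^N$ and $p=-fq$ a.e.*

For a.e. $x\in\mathbb R^N$ we have $p(x)\mathbf y(x)+q(x)\mathbf z(x)=0$ and $\mathbf y(x)\neq0$. So $p=0$ a.e. on $\{q=0\}$, and by (H) the set $\{q\neq0\}$ has positive measure.

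Choose a continuous linear form $\ell$ with $g_0:=\ell(\mathbf y)\not\equiv0$, and put $g_1=\ell(\mathbf z)$. The identity
$$
g_0\,\mathbf z=g_1\,\mathbf y \tag{9}
$$
holds a.e. on $\{q\neq0\}$, hence on $\mathbb C^N$.

Suppose that a directional derivative $\partial_e^n\mathbf y$, $n\ge0$, vanishes at a point $\zeta$. By (5), $\partial_e^ny_t(\zeta)$ is an Itô process with diffusion coefficient $\partial_e^nz_t(\zeta)$. Its quadratic variation is zero, so $\partial_e^n\mathbf z(\zeta)=0$. Thus, along any complex line, $\mathbf z$ vanishes at each point at least to the same order as $\mathbf y$. By (9), $g_1/g_0$ has no pole on any line along which $g_0\not\equiv0$.

Given $\zeta_1$, choose $e$ such that $g_0(\zeta_1+\lambda e)\ne0$ for $|\lambda|=1$. Apply the maximum principle on the discs $\{\zeta+\lambda e:|\lambda|\le1\}$, for $\zeta$ near $\zeta_1$. It shows that $g_1/g_0$ is bounded near $\zeta_1$, off the zero set of $g_0$. By Riemann's extension theorem, $f=g_1/g_0$ is entire. Both claimed identities follow.

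**Step 2.** *For $R\ge1$, let $B_R\subset\mathbb C^N$ be the ball with centre $\zeta_0$ and radius $R$, and put $\vartheta=R^{-2}$. Then, with $k$ independent of $R$,*
$$
\int_0^\tau\!\!\int_{B_R}\Big(1+\frac{|f|^2}{R^2}\Big)m^{\vartheta}\le kR^{2N}. \tag{10}
$$

Write $\partial_j=\partial/\partial\zeta_j$ and $\bar\partial_j=\partial/\partial\bar\zeta_j$. Since $y_t$ is holomorphic,
$$
\partial_jm=\mathbb E[\bar y\,\partial_jy],\qquad \partial_j^2m=\mathbb E[\bar y\,\partial_j^2y],\qquad \partial_j\bar\partial_jm=\mathbb E|\partial_jy|^2 .
$$
Itô's formula, (5) and Step 1 give the equation below, and the Cauchy–Schwarz inequality gives the estimate:
$$
\partial_tm=(|f|^2+2\operatorname{Re}V)\,m-2\operatorname{Re}\sum_j\partial_j^2m,\qquad |\partial_jm|^2\le m\,\partial_j\bar\partial_jm. \tag{11}
$$
Let $0<\delta\le1$, $m_\delta=m+\delta$ and $\varrho=m_\delta^\vartheta$. Then
$$
\vartheta m_\delta^{\vartheta-1}\partial_j^2m=\partial_j^2\varrho+\vartheta(1-\vartheta)m_\delta^{\vartheta-2}(\partial_jm)^2,\qquad
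\partial_j\bar\partial_j\varrho\ge\vartheta^2m_\delta^{\vartheta-2}|\partial_jm|^2 .
$$
Multiplying the equation in (11) by $\vartheta m_\delta^{\vartheta-1}$, we obtain
$$
\vartheta|f|^2m\,m_\delta^{\vartheta-1}\le\partial_t\varrho+2\vartheta|V|\varrho+2\operatorname{Re}\sum_j\partial_j^2\varrho+\frac2\vartheta\sum_j\partial_j\bar\partial_j\varrho. \tag{12}
$$
Take $\chi\in C_c^\infty(B_{2R})$ with $0\le\chi\le1$, equal to $1$ on $B_R$, and with second derivatives bounded by $kR^{-2}=k\vartheta$. On $[0,\tau]\times B_{2R}$ we have $\vartheta|V|\le k$ and, by (8), $\varrho\le k$.

Multiply (12) by $\chi$, integrate over $(0,\tau)\times\mathbb C^N$, and move the space derivatives onto $\chi$. Each term on the right is then at most $kR^{2N}$. Letting $\delta\to0$ by Fatou's lemma, and using $m^\vartheta\le k$ once more, we get (10).

**Step 3.** *The function $f$ is affine.*

By the estimate in (11), $\log m_\delta(t,\cdot)$ is subharmonic. Letting $\delta\to0$ and using (8), we see that the mean of $\log m(t,\cdot)$ over $B_R$ is at least $\log m_0$. Jensen's inequality applied to (10) yields
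$$
\frac1{|B_R|}\int_{B_R}\log\Big(1+\frac{|f|^2}{R^2}\Big)\le k-\vartheta\log m_0\le k .
$$
The integrand is nonnegative and subharmonic, so it is at most $4^Nk$ on $B_{R/2}$. Hence $|f|\le kR$ on $B_{R/2}$ for all $R\ge1$, and $f$ is affine by Liouville's theorem. It is real on a subset of $\mathbb R^N$ of positive measure, so its coefficients are real. ∎

*Proof (of Lemma 1).* If $q=0$, then $p\ne0$, and (F2) gives $\mathcal N_T^s(p,0)=\{0\}$. So assume $q\neq0$.

Consider the iterated integrals $I_0=1$, $I_{n+1}(t)=\int_0^th_{n+1}I_n\,dW$, where the $h_j$ are indicators of intervals with rational endpoints. The variables $I_n(t)$ form a countable total family in $L^\rho(\Omega,\mathcal F_t)$ for every $\rho\in[1,\infty)$. Put
$$
M^n(t)=\mathbb E[I_n(t)M_t]=\mathbb E[I_n(t)\eta],\qquad G^n(t)=\mathbb E[I_n(t)G_t].
$$
Then $M^0=\mathbb E\eta$ and $M^{n+1}(t)=\int_0^th_{n+1}G^n\,d\tau$. The constraint $py+qz=0$ is equivalent to the relations
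$$
p\,e^{(T-t)L}M^n(t)+q\,e^{(T-t)L}G^n(t)=0\quad\text{for a.e. }t, \tag{13}
$$
for all $n$ and all choices of the $h_j$.

(i) If $y_0=0$, then $M^0=0$. If $M^n=0$, then $G^n=0$ by (13) and (F2), so $M^{n+1}=0$. By induction and totality, $\eta=0$.

(ii) If $s\ge2$, take $\varepsilon=1$. If $s<2$, take $\varepsilon=\sqrt{s-1}$, and let $\Pi_\varepsilon$ be the Ornstein–Uhlenbeck operator that multiplies the $n$-th Wiener chaos by $\varepsilon^n$. By Nelson's hypercontractivity theorem [11], it is a contraction from $L^s(\Omega)$ to $L^2(\Omega)$. Since it is given by a Markov kernel, the same holds for $H_0$-valued variables.

Let $0\ne\eta\in\mathcal N_T^s(p,q)$ and $\tilde\eta=\Pi_\varepsilon\eta$. The corresponding functions are $\tilde M^n=\varepsilon^nM^n$, and consequently $\tilde G^n=\varepsilon^{n+1}G^n$. Thus $\tilde\eta\neq0$, and $\tilde\eta$ satisfies (13) with $\varepsilon p$ in place of $p$. ∎

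## 4 A necessary and sufficient condition for approximate controllability

For $\sigma>0$ put
$$
\nu=4\kappa^2-2\sigma^2,\qquad \mu=4\kappa^2+\frac{2\sigma^2}{r-1}=\nu+2s\sigma^2,
$$
and
$$
D(t)=\operatorname{ch}_\mu(t)\operatorname{ch}_\nu(t)-\mu\operatorname{sh}_\mu(t)\operatorname{sh}_\nu(t)
=1-2s\sigma^2\int_0^t\operatorname{ch}_\mu\operatorname{sh}_\nu\,d\tau. \tag{14}
$$
The second equality follows by differentiation. Let $T_r$ be the first positive zero of $D$.

This zero exists. If $\nu\ge0$, then $D(t)\to-\infty$ as $t\to\infty$. If $\nu<0$, then $D$ is negative at the first positive zero of $\operatorname{ch}_\nu$. In both cases
$$
\operatorname{ch}_\nu>0\quad\text{and}\quad\operatorname{sh}_\nu>0\quad\text{on }(0,T_r]. \tag{15}
$$

**Theorem 2.** *Assume (H), and let $1<r<\infty$ and $T>0$. Define*
$$
T^*=\begin{cases}
T_r&\text{if }p=-fq\text{ with }f\text{ affine and }\sigma=|\nabla f|>0,\\
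+\infty&\text{if }p=-fq\text{ with }f\text{ constant},\\
0&\text{otherwise.}
\end{cases}
$$
*(i) If $T\ge T^*$, system (3) is approximately controllable in $L^r$ at time $T$.*

*(ii) If $T<T^*$, then $\inf_u\mathbb E|X_T^{\xi,u}|^r>0$ for every initial state with $\xi^1\neq0$. In particular, (3) is not even approximately null-controllable in $L^r$ at time $T$.*

*Remark 2.* For $\kappa=0$ we have $T_r=\theta/(\sqrt2\sigma)$, where $\theta\in(0,\pi/2)$ solves
$$
\tan\theta\,\tanh\frac{\theta}{\sqrt{r-1}}=\sqrt{r-1}.
$$
For every $\kappa$, the integral form in (14) shows that $T_r$ increases strictly with $r$ and tends to $0$ as $r\searrow1$. So in the first case every integrable target can be approached in $L^1$ in arbitrarily short time, although mean square approximation requires the time $T_2$. The threshold depends neither on $N$ nor on $\mathcal O$. It is the same for a control on a small ball as for a control on the whole space.

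*Remark 3.* The change of variables in Step 2 below is an imaginary-time version of the classical transformation that removes the force from a quantum oscillator (Husimi [7]).

*Proof (of Theorem 2).* If $T^*=0$, the result follows from Proposition 1 and Theorem 1. Let $p=-fq$ with $f$ affine. By (H), $q\ne0$. Since $z_t-fy_t$ is entire, the constraint $q(z_t-fy_t)=0$ is equivalent to
$$
z_t=fy_t\ \text{ on }\mathbb R^N,\qquad dt\,d\mathbb P\text{-a.e.} \tag{16}
$$
Let $\mathcal Y_T\subset H_0$ be the space of the values $y_0$, as $\eta$ ranges over the elements of $L^s(\Omega,\mathcal F_T;H_0)$ that satisfy (16). It suffices to prove that
$$
\mathcal Y_T=\{0\}\ \text{ for }T\ge T^*,\qquad \mathcal Y_T\text{ is dense in }H_0\ \text{ for }T<T^*. \tag{17}
$$
Indeed, the first assertion gives (i), by Lemma 1(i) and Proposition 1. The second gives (ii), because (6) implies, for all controls,
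$$
\|X_T^{\xi,u}\|_{L^r}\,\|\eta\|_{L^s}\ge|\langle\xi^1,y_0\rangle| .
$$

If $f$ is constant, then $\eta=e^{fW_T-f^2T/2}g$ satisfies (16) for each $g\in H_0$, and $y_0=e^{TL}g$. This proves (17) in that case. From now on $\sigma>0$.

**Step 1.** *Reduction to $N=1$.*

After a rotation, $f(x)=f(0)+\sigma x_1$. If $N\ge2$, write $x=(x_1,x')$ and $L=L_1+L'$ accordingly, and let $g\in L^2(\mathbb R^{N-1})$.

If $\eta$ satisfies (16), then $\int\eta(\cdot,x')(e^{TL'}g)(x')\,dx'$ satisfies (16) in dimension one, since its associated pair is obtained by integrating $(y_t,z_t)$ against $e^{tL'}g$. Its initial value is $\int y_0(\cdot,x')g(x')\,dx'$.

Conversely, if $\eta$ satisfies (16) in dimension one, then $\eta\otimes g$ satisfies it in dimension $N$, with initial value $y_0\otimes e^{TL'}g$. So both parts of (17) reduce to $N=1$.

We now put $U=V-\frac12f^2$. This is a polynomial of degree at most two, with $U''=\nu/2$.

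**Step 2.** *If $T\le T_r$ and $\eta$ satisfies (16), there is a deterministic $\psi\in L^2_{\rm loc}(\mathbb R)$ such that, a.s.,*
$$
\eta(x+a_T)=e^{b_Tx+\Gamma_T}\psi(x)\quad\text{for a.e. }x. \tag{18}
$$
*Here $a,b,\Gamma$ start from $0$ and solve*
$$
da_t=2b_t\,dt,\qquad db_t=U'(a_t)\,dt+\sigma\,dW_t,\qquad d\Gamma_t=(b_t^2+U(a_t))\,dt+f(a_t)\,dW_t .
$$

Fix $x$, and put $\Lambda_t=b_tx+\Gamma_t$ and $w_t(x)=e^{-\Lambda_t}y_t(x+a_t)$. In the following formulas $y,y',y'',V,f$ are evaluated at $x+a_t$. By (5) and (16),
$$
d[y_t(x+a_t)]=(-y''+2by'+Vy)\,dt+fy\,dW,\qquad d\Lambda=(b^2+U(a)+xU'(a))\,dt+f\,dW .
$$
In Itô's formula for $w_t(x)$ the stochastic integrals cancel, and
$$
dw_t(x)=e^{-\Lambda}\Big[-(y''-2by'+b^2y)+\big(U(x+a)-U(a)-xU'(a)\big)y\Big]dt .
$$
By joint continuity in $(t,x)$, almost every path of $w$ is therefore a classical solution on $[0,T)\times\mathbb R$ of
$$
\partial_tw=-w''+\frac\nu4x^2w,\qquad w_0=y_0 .
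$$

Fix such a path. By (F1), $w,w',w''$ are $O(e^{k|x|})$, locally uniformly in $t\in[0,T)$. By (4) and (15), we may integrate by parts and find that $\int K_\nu(t,x_0,x)w_t(x)\,dx$ is constant for $t\in(0,T)$. Let $t\to0$ and $t\to T$. In the second limit use $y_t\to\eta$ in $H_0$. We get
$$
y_0(x_0)=\int K_\nu(T,x_0,x)\,w_T(x)\,dx\qquad\text{for all }x_0\in\mathbb R .
$$
By (4), this identity prescribes the two-sided Laplace transform of
$$
x\longmapsto\exp\Big(-\frac{\operatorname{ch}_\nu(T)}{4\operatorname{sh}_\nu(T)}x^2\Big)w_T(x),
$$
which converges absolutely everywhere. Since $y_0$ is deterministic and the transform is injective, $w_T$ is the same function $\psi$ for almost all paths. This is (18).

**Step 3.** *$\mathcal Y_T=\{0\}$ for $T\ge T_r$.*

Replacing $\eta$ by $y_{T_r}$, we may assume that $T=T_r$. Suppose that $y_0\neq0$. Then $\psi\neq0$ on some bounded interval $I$. Let $\bar x$ be the barycentre of the measure $\psi^2dx$ on $I$. By (18) and Jensen's inequality,
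$$
|\eta|^2\ge e^{2\Gamma_T}\int_Ie^{2b_Tx}\psi^2\,dx\ge e^{2(\Gamma_T+\bar xb_T)}\int_I\psi^2\,dx .
$$
This contradicts $\eta\in L^s$, by the next lemma. We prove the lemma after the theorem.

**Lemma 2.** *If $T=T_r$, then $\mathbb E\,e^{s(\Gamma_T+\bar xb_T)}=+\infty$ for every $\bar x\in\mathbb R$.*

**Step 4.** *$\mathcal Y_T$ is dense for $T<T_r$.*

Choose $T'\in(T,T_r)$ and put, for $t\in[0,T]$,
$$
\alpha_t=\frac{\operatorname{ch}_\nu}{2\operatorname{sh}_\nu}(T'-t),\qquad \theta_t=\frac{\mu\operatorname{sh}_\mu}{2\operatorname{ch}_\mu}(T'-t).
$$
Then $\dot\alpha=2\alpha^2-\nu/2$ and $\dot\theta=2\theta^2-\mu/2$. Moreover $\theta_t>0$ and
$$
\alpha_t-\theta_t=\frac{D}{2\operatorname{sh}_\nu\operatorname{ch}_\mu}(T'-t)>0. \tag{19}
$$
For any $\beta_0\in\mathbb R$, and with $c_0=0$, solve
$$
d\beta=(2\alpha\beta+U'(0))\,dt+\sigma\,dW,\qquad dc=(\alpha-\beta^2+U(0))\,dt+f(0)\,dW .
$$
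Put $l_t(x)=-\frac12\alpha_tx^2+\beta_tx+c_t$ and $\hat y_t=e^{l_t}$. Comparing coefficients of powers of $x$ gives $dl=(-l''-(l')^2+U)\,dt+f\,dW$. Hence $\hat y$, which has continuous paths in the domain of $L$, solves
$$
d\hat y_t=-L\hat y_t\,dt+f\hat y_t\,dW_t. \tag{20}
$$

We now bound its $s$-th moment. Since $\mu=\nu+2s\sigma^2$, there are real numbers $x_*,k_0$ such that
$$
sU+\frac{s^2}2f^2=\frac{s\mu}4(x-x_*)^2+k_0 .
$$
The function $\phi=\hat y^{\,s}$ satisfies $\phi''=(s^2(l')^2-s\alpha)\phi$. Therefore
$$
d\phi=\Big[-\frac1s\phi''+\Big(\frac{s\mu}4(x-x_*)^2+(s-1)\alpha+k_0\Big)\phi\Big]dt+sf\phi\,dW .
$$
Consider
$$
J_t=\int e^{\frac s2\theta_t(x-x_*)^2}\phi_t(x)\,dx .
$$
By (19) the integrand is a decaying Gaussian. So $J_t$ is a smooth function of $(t,\beta_t,c_t)$, and Itô's formula may be applied under the integral sign. After two integrations by parts, the terms in $(x-x_*)^2$ cancel by the equation for $\theta$. The drift of $J$ is thus $((s-1)\alpha_t+k_0-\theta_t)J_t$, and $e^{-kt}J_t$ is a nonnegative supermartingale for some $k$.

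Both $|\hat y_t|^s$ and $\int\phi_t\,dx$ equal $(\max_x\hat y_t)^s$ times a positive continuous function of $\alpha_t$. Hence $|\hat y_t|^s\le kJ_t$, and
$$
\mathbb E|\hat y_\tau|^s\le k\quad\text{for all stopping times }\tau\le T. \tag{21}
$$

Let $t_0<T$, and let $g$ be in the domain of $L$. By (20), $\langle\hat y_t,e^{(t-t_0)L}g\rangle$ is a local martingale on $[t_0,T]$. By (21), and since $s>1$, it is a martingale. Thus
$$
\hat y_{t_0}=e^{(T-t_0)L}\,\mathbb E[\hat y_T\mid\mathcal F_{t_0}],
$$
so $\hat y$ is the process $y$ associated with $\eta=\hat y_T\in L^s$. Comparing (20) with (5) gives (16).

Consequently $\mathcal Y_T$ contains the functions $e^{-\alpha_0x^2/2+\beta_0x}$, $\beta_0\in\mathbb R$. They are total in $L^2(\mathbb R)$, by the injectivity of the Laplace transform. This proves (17). ∎

*Proof (of Lemma 2).* Put $h(t)=\operatorname{ch}_\mu(T-t)$, and let $\|h\|$ be its norm in $L^2(0,T)$. Decompose
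$$
W_t=W_t^\perp+\Theta\int_0^th\,d\tau,\qquad \Theta=\|h\|^{-2}\int_0^Th\,dW .
$$
The variable $\Theta$ is centred Gaussian with variance $\|h\|^{-2}$, and it is independent of $W^\perp$.

The processes $a,b$ are affine functions of the path of $W$. Moreover,
$$
\int_0^Tf(a)\,dW=f(a_T)W_T-2\sigma\int_0^TbW\,dt .
$$
It follows that
$$
\Gamma_T+\bar xb_T=Q_2\Theta^2+Q_1\Theta+Q_0,
$$
where $Q_0,Q_1$ are functions of $W^\perp$ and
$$
Q_2=\int_0^T\Big(\bar b^2+\frac\nu4\bar a^2+\sigma\bar ah\Big)dt .
$$
Here $\bar a'=2\bar b$, $\bar b'=\frac\nu2\bar a+\sigma h$ and $\bar a(0)=\bar b(0)=0$. Differentiating the product $\bar a\bar b$ shows that
$$
2Q_2=\bar a(T)\bar b(T)+\sigma\int_0^T\bar ah\,dt. \tag{22}
$$

We claim that
$$
\bar a(t)=\frac1{s\sigma}\big(h(t)-\lambda\operatorname{sh}_\nu(T-t)\big),\qquad\lambda=\frac{\operatorname{ch}_\mu(T)}{\operatorname{sh}_\nu(T)} .
$$
This function solves $\bar a''=\nu\bar a+2\sigma h$, because $\mu-\nu=2s\sigma^2$. It vanishes at $0$, and its derivative there is $D(T)/(s\sigma\operatorname{sh}_\nu(T))=0$. This proves the claim.

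Hence $\bar a(T)=1/(s\sigma)$ and $\bar b(T)=\lambda/(2s\sigma)$. By (14) and $D(T)=0$,
$$
\int_0^Th(t)\operatorname{sh}_\nu(T-t)\,dt=\frac1{2s\sigma^2}.
$$
Substituting in (22),
$$
2Q_2=\frac{\lambda}{2s^2\sigma^2}+\frac1s\Big(\|h\|^2-\frac\lambda{2s\sigma^2}\Big)=\frac{\|h\|^2}s .
$$
So the factor $e^{sQ_2\Theta^2}$ cancels the Gaussian density of $\Theta$ exactly:
$$
\mathbb E\big[e^{s(\Gamma_T+\bar xb_T)}\,\big|\,W^\perp\big]=\frac{\|h\|}{\sqrt{2\pi}}\int_{\mathbb R}e^{s(Q_1v+Q_0)}\,dv=+\infty .\qquad∎
$$

We next check that the Hautus conditions do not detect the waiting time.

**Proposition 2.** *Assume (H) and $T^*<\infty$. Then (2) holds for all $\lambda,\alpha\in\mathbb C$ and all nonzero $y$ in the complexified domain of $A$.*

*Proof.* Let $B^*y=0$ and $(A^*+\lambda C^*)y=\alpha y$, with $y=(y^1,y^2)$. Then $y^2=0$ on $\mathcal O$, so $py^2=0$ and $Ly^1=\alpha y^1$. The second equation gives $(p+\lambda q)y^1=0$ on $\mathcal O$, hence everywhere, and then $Ly^2=\alpha y^2$.

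Since $T^*<\infty$, the function $p+\lambda q$ is not zero. So each $y^i=e^{-\alpha}e^{L}y^i$ vanishes on a set of positive measure, and $y=0$ by (F2). ∎

For instance, take $N=1$, $\kappa>0$, a nonzero $q\in C_c^\infty(\mathcal O)$, and $p(x)=xq(x)$. Then $A$ is self-adjoint with compact resolvent, the couplings are smooth and compactly supported, and (2) holds. Yet mean square approximate controllability fails for every $T<T_2$.

We finish with two examples, for $r=2$. They show that, once nonlocal couplings are allowed, a waiting time needs neither an unbounded domain nor an unbounded generator. Let $H_0$ now be a Hilbert space with orthonormal basis $(e_n)_{n\ge0}$, and let
$$
Le_n=-\lambda_ne_n,\qquad Qe_n=q_ne_n,\qquad P^*e_n=-q_{n+1}w_{n+1}e_{n+1},
$$
where $\lambda_n\ge0$, $q_n,w_n>0$, and $P,Q$ are bounded. Consider
$$
dX^1=(LX^1+PX^2)\,dt+QX^2\,dW,\qquad dX^2=(LX^2+P^*X^1+u)\,dt. \tag{23}
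$$
The proof of Proposition 1, with $\varphi=e_n$, applies and leads to the constraint $P^*y+Qz=0$. In coordinates, the constrained dual equation is the triangular system
$$
dy^0=\lambda_0y^0\,dt,\qquad dy^n=\lambda_ny^n\,dt+w_ny^{n-1}\,dW\quad(n\ge1).
$$
The moments $m_n=\mathbb E|y^n|^2$ satisfy $m_n'=2\lambda_nm_n+w_n^2m_{n-1}$. Hence $\mathbb E|y_T|^2=\sum_j|y_0^j|^2\,\Sigma_j(T)$, where
$$
\Sigma_j(T)=\sum_{n\ge j}e^{2\lambda_nT}\int_{0<t_{j+1}<\dots<t_n<T}\ \prod_{i=j+1}^nw_i^2\,e^{-2(\lambda_i-\lambda_{i-1})t_i}\,dt_i
$$
and the integral equals $1$ for $n=j$.

If all the $\Sigma_j(T)$ are infinite, the only square integrable solution is zero. If $\Sigma_j(T)$ is finite, the solution starting from $e_j$ provides a nonzero $\eta=y_T$ satisfying the constraint. Thus *(23) is approximately controllable at time $T$ if and only if $\Sigma_j(T)=+\infty$ for all $j$.*

**Example 1.** Let $L$ be the Dirichlet Laplacian on $(0,\pi)$, so that $\lambda_n=(n+1)^2$. Fix $T_0>0$, and take $Q=I$ and $w_n=e^{-(\lambda_n-\lambda_{n-1})T_0}$. Then $P$ is an integral operator with an analytic kernel. For $0<\delta\le T$, the $n$-th term of $\Sigma_j(T)$ lies between
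$$
e^{2\lambda_nT-2(\lambda_n-\lambda_j)(T_0+\delta)}\frac{\delta^{n-j}}{(n-j)!}\qquad\text{and}\qquad e^{2\lambda_nT-2(\lambda_n-\lambda_j)T_0}\frac{T^{n-j}}{(n-j)!}.
$$
The upper bound is summable if $T\le T_0$. The lower bound tends to infinity if $T_0+\delta<T$. So (23) is approximately controllable at time $T$ if and only if $T>T_0$.

**Example 2.** Take $L=0$, $q_n=(n+1)^{-1/2}$ and $w_n=\sqrt n$. The operators $A,B,C$ are bounded, and
$$
\Sigma_j(T)=\sum_{n\ge j}\binom nj T^{n-j}.
$$
So (23) is approximately controllable at time $T$ if and only if $T\ge1$.

This also shows that the criterion of [2] does not extend verbatim to generators of groups (compare [5, Remark 3]). Let $F$ be the closed weighted shift $Fe_n=w_{n+1}e_{n+1}$. A subspace $\mathcal V=\mathcal V_0\times\{0\}$ of $\operatorname{Ker}B^*$ satisfies $A^*\mathcal V\subset\mathcal V+C^*\mathcal V$ exactly when $\mathcal V_0$ lies in the domain of $F$ and $F\mathcal V_0\subset\mathcal V_0$.

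If $\mathcal V_0$ is closed, $F$ is bounded on it by the closed graph theorem. Since $|F^ny|^2\ge n!\,|y|^2$, this forces $\mathcal V_0=\{0\}$. The criterion, read for closed subspaces, therefore holds, although controllability fails for $T<1$.

Read for arbitrary subspaces, the criterion is not necessary. With $q_n=(n+1)^{-1}$ and $w_n=n$, every $\Sigma_j(T)$ is infinite, so (23) is approximately controllable at all times. Yet the linear span of the $e_n$ is invariant under $F$.

## References

[1] Ammar Khodja, F., Benabdallah, A., González-Burgos, M., de Teresa, L. (2016), *New phenomena for the null controllability of parabolic systems: minimal time and geometrical dependence*, J. Math. Anal. Appl. 444, pp. 1071–1113.

[2] Buckdahn, R., Quincampoix, M., Tessitore, G. (2006), *A characterization of approximately controllable linear stochastic differential equations*, in Stochastic Partial Differential Equations and Applications VII, Lect. Notes Pure Appl. Math. 245, Chapman & Hall, pp. 53–60.

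[3] Elgrou, A., Gregorio, F., Rhandi, A., *Controllability of forward stochastic reaction–convection–diffusion systems with cascade structure*, arXiv:2412.18050.

[4] Fattorini, H. O. (1966), *Some remarks on complete controllability*, SIAM J. Control 4, pp. 686–694.

[5] Goreac, D. (2009), *Approximate controllability for linear stochastic differential equations in infinite dimensions*, Appl. Math. Optim. 60, pp. 105–132; arXiv:0804.3893 (whose numbering we follow).

[6] Huang, F., Liu, Z. (2026), *A counterexample to single-control null controllability of stochastic heat equations*, arXiv:2611.34337.

[7] Husimi, K. (1953), *Miscellanea in elementary quantum mechanics, II*, Progr. Theoret. Phys. 9, pp. 381–402.

[8] Liu, X. (2014), *Controllability of some coupled stochastic parabolic systems with fractional order spatial differential operators by one control in the drift*, SIAM J. Control Optim. 52, pp. 836–860.

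[9] Lü, Q., Wang, Y. (2026), *Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient*, arXiv:2609.28937.

[10] Lü, Q., Wang, Y. (2026), *A unified Kalman-type classification of controllability for linear stochastic systems*, arXiv:2610.14975.

[11] Nelson, E. (1973), *The free Markoff field*, J. Funct. Anal. 12, pp. 211–227.
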